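\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Classification, uniqueness and Lipschitz dependence of max algebraic Barabanov norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guglielmi, Mason and Wirth constructed a monotone Barabanov norm from a max eigenvector for every compact irreducible set of nonnegative matrices. We determine all monotone Barabanov norms of an arbitrary compact set in the max algebra, by a formula involving only products of bounded length. This gives necessary and sufficient conditions for existence and for uniqueness. It also gives a dichotomy: either every monotone Barabanov norm comes from an eigenvector, or these norms form an infinite dimensional family with non-polytopic members. A synchronization property of the critical graph decides which case occurs. We show that the set of monotone Barabanov norms is upper Lipschitz continuous in the Hausdorff distance. Finally, we prove that deciding uniqueness is PSPACE-complete, already for pairs of positive matrices.
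\end{abstract}

\section{Introduction}

A Barabanov norm turns the joint spectral radius (JSR) of a set of matrices into the largest one-step growth factor at every vector. In conventional algebra, compact irreducible sets have such norms \cite{Bar,Wirth}, but it is harder to say how many. Morris \cite{Mor1,Mor2} found sufficient conditions for uniqueness, and Protasov \cite{Pro} described the norms of finite sets with dominant products. Chitour, Gaye and Mason \cite{CGM} posed the characterisation of uniqueness as an open problem in continuous time.

The max algebraic theory is due to Guglielmi, Mason and Wirth \cite{GMW}. Let $\Psi$ be a compact set of nonnegative matrices with entrywise maximum $S$. Their Theorem 4.5 shows that if $S$ is irreducible, then a left max eigenvector $v$ of $S$ gives a monotone Barabanov norm
\begin{equation}\label{eq:eig}
\nu_v(x)=v^T\otimes|x|=\max_i v_i|x_i|.
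\end{equation}
They also prove that the JSR is locally Lipschitz wherever it is positive. Lins and Peperko \cite[Theorem 5.2]{LP} have since extended the existence statement to compact irreducible families of subadditive, order-preserving, homogeneous maps on $\R^n_+$. Both existence theorems assume irreducibility, and neither addresses uniqueness. We know of no earlier classification or uniqueness criterion in the max algebra.

In this paper we replace the existence theorem of \cite{GMW} by a description of \emph{all} monotone Barabanov norms, with no irreducibility assumption (Theorem~\ref{thm:main}). We then determine exactly when the norms \eqref{eq:eig} are the only ones and exactly when the norm is unique (Theorem~\ref{thm:dich}). Unlike the JSR, the answers are not determined by $S$. They depend on which sets of nodes can be critical for one and the same product of matrices from $\Psi$.

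Several of our tools are known. Max eigenvectors for the largest eigenvalue are determined by their values at critical nodes \cite{But}, and our formula is an analogue of this fact for norms. The use of limits of long products follows Wirth \cite{Wirth} and Morris \cite{Mor1,Mor2}. The diagonal scaling is from \cite{SSB}, and the notion of synchronization is a subset version of the D3-directability of Imreh and Steinby \cite{IS}. Long inhomogeneous tropical products have been studied through critical graphs in \cite{KS}.

Section~\ref{sec:bg} fixes notation, and Section~\ref{sec:joint} introduces jointly critical sets. The two main theorems are proved in Section~\ref{sec:norms}. In Section~\ref{sec:lip} we pass from Lipschitz continuity of the JSR to a Lipschitz estimate for the norms themselves. Section~\ref{sec:comp} settles the complexity of deciding uniqueness, and Section~\ref{sec:conc} contains concluding remarks.

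\section{Background}\label{sec:bg}

We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$th unit vector and $\one$ for the vector of ones. Inequalities and absolute values are taken entrywise, and $v\gg0$ means that all entries of $v$ are positive. For $K\subseteq[n]$, let $\R^K$ be the space of vectors supported in $K$, let $\Pi_K$ be the coordinate projection onto it, and put $\one_K=\Pi_K\one$. A norm or seminorm $\nu$ is \emph{monotone} if $|x|\le|y|$ implies $\nu(x)\le\nu(y)$.

From now on the symbol $\otimes$ is omitted: \emph{all products of nonnegative matrices and vectors are max algebraic}, so that $(Ax)_i=\max_j a_{ij}x_j$. The sign $+$ keeps its usual meaning, and $\oplus$ is the entrywise maximum.

\medskip\noindent\emph{The joint spectral radius and Barabanov norms}

The graph $D(A)$ of $A\in\R^{n\times n}_+$ has an edge from $i$ to $j$, of weight $a_{ij}$, whenever $a_{ij}>0$. The weight of a path is the product of its edge weights. Paths may repeat nodes or have length zero, whereas cycles are simple. The largest geometric mean weight of a cycle is denoted by $\mu(A)$.

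Throughout, $\Psi\subseteq\R_+^{n\times n}$ is nonempty and compact, and $S=\bigoplus_{A\in\Psi}A$. The max algebraic JSR of $\Psi$ satisfies $\mu(\Psi)=\mu(S)$ \cite{Gau,MP}. A norm $\nu$ on $\R^n$ is a \emph{Barabanov norm} for $\Psi$ if
\begin{equation}\label{eq:bar}
\max_{A\in\Psi}\nu(Ax)=\mu(\Psi)\nu(x)\qquad\text{for all }x\in\R^n_+.
\end{equation}
Since $\max_{A\in\Psi}\nu_v(Ax)=v^TSx$, the norm $\nu_v$ with $v\gg0$ is Barabanov exactly when $v^TS=\mu(\Psi)v^T$. Uniqueness always means uniqueness up to a positive factor.

If $\mu(\Psi)=0$, then \eqref{eq:bar} forces $\Psi=\{0\}$, in which case every norm is Barabanov. We therefore assume $\mu(\Psi)>0$. We call $\Psi$ \emph{normalised} if $\mu(\Psi)=1$. Dividing $\Psi$ by $\mu(\Psi)$ does not change its Barabanov norms.

\medskip\noindent\emph{Words and paths}

For a word $w=(A_1,\dots,A_m)$ over $\Psi$, put $|w|=m$ and $A_w=A_1\cdots A_m$. The empty word gives $I$. A \emph{$w$-path} is a sequence of nodes $(i_0,\dots,i_m)$, and its weight is $\prod_t(A_t)_{i_{t-1}i_t}$. Thus $(A_w)_{ij}$ is the largest weight of a $w$-path from $i$ to $j$.

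Let $\Psi$ be normalised. A closed path splits into cycles, so every closed $w$-path has weight at most one. As each $s_{ij}$ is attained in $\Psi$,
\begin{equation}\label{eq:star}
\max_w\,(A_w)_{ij}=s^*_{ij},\qquad\text{where } S^*=I\oplus S\oplus\dots\oplus S^{n-1}.
\end{equation}
In particular, the closure $\T$ of $\{A_w:|w|\ge1\}$ is a compact semigroup. Any Barabanov norm satisfies $\nu(Px)\le\nu(x)$ for $P\in\T$ and $x\ge0$.

\medskip\noindent\emph{The critical graph}

The cycles of $D(S)$ with geometric mean $\mu(S)$, and their nodes and edges, are called \emph{critical}. Together they form the \emph{critical graph}, which is a disjoint union of strongly connected \emph{critical components}. A $w$-path is \emph{critical} if, for every $t$, the edge $(i_{t-1},i_t)$ is critical and $(A_t)_{i_{t-1}i_t}=s_{i_{t-1}i_t}$.

\begin{lemma}[\cite{SSB}]\label{lem:vis}
If $\mu(S)=1$, there is a positive diagonal matrix $X$ such that all entries of $X^{-1}SX$ are at most one, with equality exactly on the critical edges.
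\end{lemma}

\begin{proof}
Let $X$ have diagonal entries $d_i=\sum_k s^*_{ik}$. Summing $s_{ij}s^*_{jk}\le s^*_{ik}$ over $k$ gives $s_{ij}d_j\le d_i$. If equality holds, the term $k=i$ gives $s_{ij}s^*_{ji}=1$, so $(i,j)$ is critical. Conversely, the scaled entries along a critical cycle have product one, so each of them equals one.
\end{proof}

We call a normalised set \emph{visualised} if $S$ itself has the property in the lemma. In that case a $w$-path is critical if and only if its weight is one. The map $\nu\mapsto\nu(X\,\cdot)$ is a bijection from the Barabanov norms of $\Psi$ to those of $X^{-1}\Psi X$. It preserves monotonicity and the form \eqref{eq:eig}. Critical paths are unaffected by the scaling.

\section{Jointly critical sets -- elementary properties}\label{sec:joint}

We call a nonempty set $K\subseteq[n]$ \emph{jointly critical} if there is a nonempty word $w$ with
\[
(A_w)_{kk}=\mu(\Psi)^{|w|}\qquad\text{for all }k\in K.
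\]
By Lemma~\ref{lem:vis}, this says that there is a closed critical $w$-path at each $k\in K$, for one common word $w$. The family $\K(\Psi)$ of these sets is closed under taking nonempty subsets. Its singletons are exactly the critical nodes.

We call a set $K$ of critical nodes \emph{synchronizable} if there are a word $w$ and a node $j$ such that every $k\in K$ is joined to $j$ by a critical $w$-path. Singletons are synchronizable by the empty word. Both notions are invariant under normalisation and diagonal scaling.

Put $N=n^n$. The first lemma shows that words of length at most $N$ suffice for our purposes.

\begin{lemma}\label{lem:short}
Let $\Psi$ be normalised and $P\in\T$. For every map $f:[n]\to[n]$ there is a word $u$ with $1\le|u|\le N$ and
\[
(A_u)_{k,f(k)}\ge p_{k,f(k)}\qquad\text{for all }k\in[n].
\]
In particular, for every $x\ge0$ there is a word $u$ with $1\le|u|\le N$ and $A_ux\ge Px$.
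\end{lemma}

\begin{proof}
Suppose first that $P=A_w$ with $|w|>N$. For each $k$, choose a $w$-path of largest weight from $k$ to $f(k)$. At each time, the positions of these $n$ paths form an element of $[n]^n$. Hence the same element occurs at two times $1\le s<t\le|w|$. Delete the letters in positions $s+1,\dots,t$. Each path loses a closed piece of weight at most one, so its weight does not decrease. The word remains nonempty. Repeating this step gives $u$.

For general $P$, apply this to products converging to $P$. By compactness of $\Psi$, the resulting words have a subsequence of constant length that converges letter by letter. Its limit is the required word.

For the last statement, choose $f$ with $(Px)_k=p_{k,f(k)}x_{f(k)}$ for all $k$.
\end{proof}

Next we show that a vector fixed by an element of $\T$ can be recovered from its entries on a jointly critical set.

\begin{lemma}\label{lem:fixed}
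Let $\Psi$ be normalised, and let $G\in\T$ and $y\in\R^n_+\setminus\{0\}$ satisfy $Gy=y$. Let $K$ be the set of nodes lying on cycles of weight one in $D(G)$. Then $K\in\K(\Psi)$ and $y=G^n\Pi_Ky$.
\end{lemma}

\begin{proof}
For each $i$ with $y_i>0$, choose $h(i)$ with $y_i=g_{i,h(i)}y_{h(i)}$. Then $h$ maps the support of $y$ into itself, so the node $k=h^n(i)$ lies on a cycle of $h$. Multiplying the defining equations around this cycle shows that it has weight one in $D(G)$. Thus $k\in K$ and $y_i\le(G^n)_{ik}y_k$. It follows that $K\neq\emptyset$ and
\[
y\le G^n\Pi_Ky\le G^ny=y.
\]
The matrix $G^{n!}\in\T$ has diagonal entry one at every node of $K$. Lemma~\ref{lem:short}, with $f$ the identity, now gives $K\in\K(\Psi)$.
\end{proof}

The last lemma is the usual limit semigroup argument, as in \cite{Wirth}. It does not require monotonicity.

\begin{lemma}\label{lem:rec}
Let $\Psi$ be normalised, let $\nu$ be a Barabanov norm, and let $x\ge0$. There are $P,G\in\T$ such that $y=Px$ satisfies $Gy=y$ and $\nu(y)=\nu(x)$.
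\end{lemma}

\begin{proof}
By \eqref{eq:bar}, there are $B_1,B_2,\ldots\in\Psi$ such that the products $P_t=B_t\cdots B_1$ satisfy $\nu(P_tx)=\nu(x)$. Choose $t_1<t_2<\cdots$ such that $P_{t_l}$ converges to some $P\in\T$. Then $P_{t_{l+1}}=G_lP_{t_l}$ with $G_l\in\T$. Any accumulation point $G$ of $(G_l)$ satisfies $GP=P$, and $\nu(Px)=\nu(x)$ by continuity.
\end{proof}

\section{Barabanov Norms: Existence, Classification and Uniqueness}\label{sec:norms}

For a monotone norm $\varphi$ on $\R^n$, define
\begin{equation}\label{eq:R}
R_\Psi\varphi(x)=\max_{K\in\K(\Psi)}\ \max_{0\le|w|\le N}\ \mu(\Psi)^{-|w|}\,\varphi\bigl(\Pi_KA_w|x|\bigr).
\end{equation}
The maximum is attained because $\Psi$ is compact. Our first main result is the following.

\begin{theorem}\label{thm:main}
Let $\Psi\subseteq\R^{n\times n}_+$ be compact with $\mu(\Psi)>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Psi$ has a Barabanov norm, not necessarily monotone;
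\item[(ii)] $\Psi$ has a Barabanov norm of the form \eqref{eq:eig};
\item[(iii)] every node can be reached in $D(S)$ from a critical node.
\end{itemize}
If these hold, then the monotone Barabanov norms of $\Psi$ are exactly the functions $R_\Psi\varphi$, where $\varphi$ ranges over the monotone norms on $\R^n$. Moreover, every monotone Barabanov norm $\nu$ satisfies
\begin{equation}\label{eq:fix}
\nu=R_\Psi\nu,
\end{equation}
and so is determined by its restrictions to the spaces $\R^K$, $K\in\K(\Psi)$.
\end{theorem}

\begin{proof}
We may assume that $\Psi$ is normalised. Write $R=R_\Psi$.

We first show that $R\varphi$ is always a monotone seminorm satisfying \eqref{eq:bar}. It is a monotone seminorm because each map $x\mapsto\Pi_KA_wx$ is order preserving, homogeneous and subadditive on $\R^n_+$. By Lemma~\ref{lem:short}, the maximum in \eqref{eq:R} is unchanged if words of all lengths are admitted. Hence $R\varphi(Ax)\le R\varphi(x)$ for all $A\in\Psi$ and $x\ge0$.

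If $w$ is a word showing that $K$ is jointly critical, then $\Pi_Kx\le\Pi_KA_wx$. So the maximum defining $R\varphi(x)$ is attained at a nonempty word. The last letter $A$ of that word satisfies $R\varphi(Ax)\ge R\varphi(x)$. This proves \eqref{eq:bar}.

Suppose that (iii) holds. By \eqref{eq:star}, $R\varphi(e_j)>0$ for all $j$. The monotone seminorm $R\varphi$ is therefore a norm, and hence a Barabanov norm. For $c\gg0$, \eqref{eq:star} also gives
\begin{equation}\label{eq:Rc}
R\nu_c=\nu_v,\qquad v_j=\max\{c_ks^*_{kj}: k\text{ critical}\}.
\end{equation}
Thus (iii) implies (ii), which clearly implies (i).

Now let $\nu$ be any Barabanov norm and let $x\in\R^n_+\setminus\{0\}$. Lemmas~\ref{lem:rec} and~\ref{lem:fixed} provide $P,G\in\T$ and $K\in\K(\Psi)$ with
\begin{equation}\label{eq:key}
\nu(x)=\nu(Px)=\nu(G^n\Pi_KPx)\le\nu(\Pi_KPx).
\end{equation}
Taking $x=e_j$, we find a critical node $k$ with $0<p_{kj}\le s^*_{kj}$. So (i) implies (iii).

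Finally, suppose that $\nu$ is also monotone. Then \eqref{eq:key} and Lemma~\ref{lem:short} give $\nu(x)\le R\nu(x)$. The reverse inequality holds because $\nu(\Pi_KA_wx)\le\nu(A_wx)\le\nu(x)$ for all $K$ and $w$. This proves \eqref{eq:fix}, and with it the classification.
\end{proof}

Condition (iii) is automatic when $S$ is irreducible, so the theorem contains \cite[Theorem 4.5]{GMW}. It also shows that the obstruction to monotone Barabanov norms noted in \cite[Section 4]{GMW} is the only one, and that it excludes non-monotone norms as well.

\begin{example}\label{ex:long}
Words of exponential length are needed in \eqref{eq:R}. Let $n\ge4$ and $r=\lfloor n/2\rfloor$, and list the $r$-element subsets of $[n]$ as $K_0,\dots,K_M$. Let $B_0=\Pi_{K_0}$. For $1\le t\le M$, let $B_t$ be the $0$--$1$ matrix whose edges form a bijection from $K_{t-1}$ to $K_t$. Let $\Psi$ consist of $B_0,\dots,B_M$ and all the matrices $e_ie_j^T$. Then $S$ is the matrix of ones, and all products are partial permutation matrices.

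A word whose product has $r$ nonzero entries uses only the letters $B_t$, and its paths move through $K_0,K_1,\dots$ in order, pausing only at $K_0$. Hence $K_0$ is the only jointly critical set with at least $r$ elements. The Barabanov norm $\nu=R_\Psi\|\cdot\|_1$ satisfies $\nu\le\|\cdot\|_1$ and $\nu(\one_{K_M})=r$.

Suppose that $\nu$ is given by \eqref{eq:R} for some $\varphi$, with $L$ in place of $N$. The empty word shows that $\varphi\le\nu\le\|\cdot\|_1$ on $\R^K$ for every $K\in\K(\Psi)$. So some $\Pi_KA_w\one_{K_M}$ with $|w|\le L$ has $r$ nonzero entries. This forces $K=K_0$ and
$L\ge M=\binom{n}{\lfloor n/2\rfloor}-1$.
\end{example}

\subsection{Uniqueness and Synchronization}

We now decide when formula \eqref{eq:R} produces anything other than eigenvector norms. Sets of norms carry the topology of uniform convergence on bounded sets.

\begin{theorem}\label{thm:dich}
Let $\Psi$ satisfy the equivalent conditions of Theorem~\ref{thm:main}.
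\begin{itemize}
\item[(i)] If every jointly critical set is synchronizable, then the monotone Barabanov norms are exactly the norms $\nu_v$ with $v\gg0$ and $v^TS=\mu(\Psi)v^T$.
\item[(ii)] Otherwise, the set of monotone Barabanov norms contains homeomorphic copies of simplices of every dimension, each consisting of pairwise non-proportional norms. It also contains a norm whose unit ball is not a polytope.
\item[(iii)] The monotone Barabanov norm is unique if and only if the critical graph is strongly connected and every jointly critical set is synchronizable.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\Psi$ is visualised. Write $R=R_\Psi$.

(i) Let $\nu$ be a monotone Barabanov norm and put $v_j=\nu(e_j)$. Monotonicity gives $\nu\ge\nu_v$. For $A\in\Psi$ we have $a_{ij}e_i\le Ae_j$, and hence $v_ia_{ij}\le v_j$. This implies $\nu_v(A_wx)\le\nu_v(x)$ for all $w$ and $x\ge0$. It also implies $v_i\le v_j$ along critical edges, so $v$ is constant on each critical component.

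Let $K\in\K(\Psi)$, and let the word $u$ synchronize $K$ to the node $j$. Then $\one_K\le A_ue_j$. The set $K\cup\{j\}$ lies in one critical component, so $v_k=v_j$ for $k\in K$. For $z\ge0$ it follows that
\[
\nu(\Pi_Kz)\le\nu(A_ue_j)\max_{k\in K}z_k\le v_j\max_{k\in K}z_k\le\nu_v(z).
\]
Inserting $z=A_wx$ and using \eqref{eq:fix}, we obtain $\nu(x)\le\nu_v(x)$. Thus $\nu=\nu_v$.

(ii) Choose a jointly critical set $K$ that is not synchronizable and is minimal with this property. Then $r=|K|\ge2$. Put
\[
\theta=\max\Bigl\{\min_{k\in K}(A_w)_{k,f(k)}\ :\ |w|\le N,\ f:K\to K\text{ not injective}\Bigr\}.
\]
We claim that $\theta<1$. If not, there are $w$ and $f$ such that a critical $w$-path joins $k$ to $f(k)$ for every $k\in K$. The proper subset $f(K)$ of $K$ is jointly critical, and so it is synchronizable by minimality. Concatenating the two words would synchronize $K$. This proves the claim. By Lemma~\ref{lem:short}, the minimum in the definition of $\theta$ is at most $\theta$ for words of every length.

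Let $\gamma$ be any monotone, permutation invariant norm on $\R^K$ with $\gamma(\theta,1,\dots,1)\le1$. Define
\[
\varphi_\gamma(x)=\max\{\|x\|_\infty,\gamma(\Pi_Kx)\}.
\]
We show that the Barabanov norm $R\varphi_\gamma$ satisfies
\begin{equation}\label{eq:ext}
R\varphi_\gamma(x)=\max\{\|x\|_\infty,\gamma(x)\}\qquad\text{for }x\in\R^K.
\end{equation}
The set $K$ and the empty word give the inequality $\ge$. For the converse, let $x\in\R^K$ be nonnegative and let $w$ be any word. All entries of $A_w$ are at most one, so $\|A_wx\|_\infty\le\|x\|_\infty$. Choose $f:K\to K$ with $(A_wx)_k=(A_w)_{k,f(k)}x_{f(k)}$ for $k\in K$.

If $f$ is a permutation, then $\gamma(\Pi_KA_wx)\le\gamma(x)$. If it is not, then $(A_wx)_k\le\theta\|x\|_\infty$ for some $k\in K$, and so
\[
\gamma(\Pi_KA_wx)\le\gamma(\theta,1,\dots,1)\|x\|_\infty\le\|x\|_\infty.
\]
In both cases $\varphi_\gamma(\Pi_{K'}A_wx)\le\varphi_\gamma(A_wx)\le\varphi_\gamma(x)$ for every $K'\in\K(\Psi)$. This proves \eqref{eq:ext}.

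For $1\le p<\infty$, let $\gamma_p=\|\cdot\|_p/\|(\theta,1,\dots,1)\|_p$. Fix distinct exponents $p_0,\dots,p_m$. Every convex combination $\gamma=\sum_i\lambda_i\gamma_{p_i}$ satisfies the assumptions above, and $\gamma(\one_K)>1$. By \eqref{eq:ext}, $R\varphi_\gamma=\gamma$ in a neighbourhood of $\one_K$ in $\R^K$.

The functions $t\mapsto(t^{p_i}+r-1)^{1/p_i}$ are analytic on $(0,\infty)$. As $t\downarrow0$, their derivatives are asymptotic to positive multiples of the distinct powers $t^{p_i-1}$. They are therefore linearly independent on every open interval in $(0,\infty)$. So the continuous map $\lambda\mapsto R\varphi_\gamma$ is injective on the simplex, and hence is an embedding.

All these norms take the value one at $e_k$ for $k\in K$, so no two are proportional. Finally, $R\varphi_{\gamma_2}$ is a multiple of the Euclidean norm on an open subset of $\R^K$. As $r\ge2$, its unit ball is not a polytope.

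(iii) By (ii), we may assume that every jointly critical set is synchronizable. Suppose that there is only one critical component. The proof of (i) shows that every monotone Barabanov norm is some $\nu_v$ with $v$ constant on the critical nodes. By \eqref{eq:fix}, it is a multiple of $R\|\cdot\|_\infty$.

Suppose instead that there are two distinct critical components $C$ and $C'$. For $k\in C$ and $j\in C'$ we have $s^*_{kj}<1$, since paths of weight one stay in a single component. In \eqref{eq:Rc}, the choice $c=\one$ gives $v=1$ on $C\cup C'$. The choice $c=1$ on $C$ and $c=1/2$ elsewhere gives $v=1$ on $C$ and $v<1$ on $C'$. These two Barabanov norms are not proportional.
\end{proof}

\begin{example}\label{ex:S}
The sets
\[
\Psi_1=\left\{\begin{pmatrix}0&1\\1&0\end{pmatrix}\right\},\qquad
\Psi_2=\left\{\begin{pmatrix}0&1\\0&0\end{pmatrix},\begin{pmatrix}0&0\\1&0\end{pmatrix}\right\}
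\]
have the same irreducible matrix $S$, whose max eigenvector is unique. For $\Psi_1$, the set $\{1,2\}$ is jointly critical but not synchronizable, and every $\ell^p$ norm is Barabanov. For $\Psi_2$, only singletons are jointly critical, and the unique monotone Barabanov norm is $\|\cdot\|_\infty$.
\end{example}

\subsection{Non-monotone Norms and Generic Sets}

Monotonicity cannot be dropped from Theorem~\ref{thm:dich}. Let $J$ be the $2\times2$ matrix of ones. The set $\{I,J\}$ has a unique monotone Barabanov norm, but $\|x\|_\infty+|x_1-x_2|$ also satisfies \eqref{eq:bar}. The next result excludes this behaviour under a condition similar to the rank one property of Morris \cite{Mor1}. Since \eqref{eq:bar} involves only nonnegative vectors, norms are compared on $\R^n_+$.

\begin{proposition}\label{prop:all}
Suppose that the critical graph is strongly connected and that every jointly critical set is a singleton. Then any two Barabanov norms for $\Psi$, monotone or not, are proportional on $\R^n_+$.
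\end{proposition}

\begin{proof}
Assume that $\Psi$ is visualised and has a Barabanov norm $\nu$. Then $\nu_0=R_\Psi\|\cdot\|_\infty$ is a norm by Theorem~\ref{thm:main}. We have $S^*S^*=S^*$, and $s^*_{kl}=1$ for all critical $k,l$. So \eqref{eq:Rc} gives $\nu_0(x)=(S^*x)_k$ for every critical $k$ and every $x\ge0$. Let $\lambda$ be the minimum of $\nu/\nu_0$ on $\R^n_+\setminus\{0\}$.

Given $x\in\R^n_+\setminus\{0\}$, take $P$, $G$ and $y=Px$ from Lemma~\ref{lem:rec}. By Lemma~\ref{lem:fixed}, the only cycle of weight one in $D(G)$ is a loop at a critical node $k$. The weights of paths of length $m$ avoiding $k$ therefore tend to zero, while paths through $k$ can be lengthened without changing their weight. Hence
\[
\lim_{m\to\infty}G^mz=(G^*z)_k\,b\quad\text{for }z\ge0,\qquad\text{where }b=G^*e_k.
\]
In particular, $y=y_kb$, and $\nu(z)\ge z_k\nu(b)$ for all $z\ge0$. Applying the last inequality to $A_wz$ and maximising over $w$ gives $\nu(z)\ge\nu_0(z)\nu(b)$. Thus $\nu(b)\le\lambda$, and
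\[
\nu(x)=\nu(y)=(Px)_k\,\nu(b)\le\lambda(S^*x)_k=\lambda\nu_0(x).
\]
By the definition of $\lambda$, we conclude that $\nu=\lambda\nu_0$ on $\R^n_+$.
\end{proof}

Call a tuple $(A_1,\dots,A_m)$ of positive matrices \emph{generic} if $S$ has exactly one critical cycle and, on each edge of that cycle, the entry of $S$ is attained by exactly one $A_i$. Reading these indices around the cycle gives the \emph{critical word}, which is defined up to rotation. In logarithmic coordinates, the non-generic tuples lie in a finite union of hyperplanes. The generic tuples form an open dense set of full measure, on which the critical word is locally constant.

\begin{corollary}\label{cor:gen}
If the critical word of a generic tuple is not a power of a shorter word, then all its Barabanov norms are proportional on $\R^n_+$. Otherwise, the conclusion of Theorem~\ref{thm:dich}(ii) holds. For $n\ge2$ and $m\ge1$, both cases occur on nonempty open sets.
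\end{corollary}

\begin{proof}
The critical graph is a single cycle. Critical paths of equal length from different nodes end at different nodes, so only singletons are synchronizable. Two distinct nodes form a jointly critical set exactly when the rotations of the critical word starting at these nodes coincide. Such a pair exists exactly when the word is a power of a shorter one. Now apply Proposition~\ref{prop:all} and Theorem~\ref{thm:dich}(ii).

A critical loop gives the first case. A critical cycle of length two with both edges attained by $A_1$ gives the second.
\end{proof}

\section{Lipschitz Dependence of Barabanov Norms}\label{sec:lip}

Let $\mathcal H$ be the Hausdorff distance associated with the matrix norm $\|A\|=\max_{i,j}|a_{ij}|$. The JSR is locally Lipschitz with respect to $\mathcal H$ on the compact sets where it is positive \cite[Theorem 5.3(i)]{GMW}. Because the words in \eqref{eq:R} have bounded length, we can extend this to the norms, even when they are not unique.

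\begin{theorem}\label{thm:lip}
Let $\Psi$ satisfy the equivalent conditions of Theorem~\ref{thm:main}. There are $C,\delta>0$ with the following property. If $\Phi\subseteq\R_+^{n\times n}$ is compact, $\mathcal H(\Psi,\Phi)\le\delta$, and $\nu$ is any monotone Barabanov norm for $\Phi$ with $\nu(\one)=1$, then the monotone Barabanov norm $R_\Psi\nu$ for $\Psi$ satisfies
\begin{equation}\label{eq:lip}
|\nu(x)-R_\Psi\nu(x)|\le C\,\mathcal H(\Psi,\Phi)\,\|x\|_\infty\qquad\text{for all }x\in\R^n.
\end{equation}
If $\Psi$ has a unique monotone Barabanov norm $\nu_\Psi$, scaled so that $\nu_\Psi(\one)=1$, then $|\nu(x)-\nu_\Psi(x)|\le2C\,\mathcal H(\Psi,\Phi)\|x\|_\infty$.
\end{theorem}

\begin{proof}
By the result just quoted, normalising both sets increases their distance by at most a bounded factor when $\Phi$ is near $\Psi$. So we may assume that both are normalised.

We claim that $\K(\Phi)\subseteq\K(\Psi)$ for $\Phi$ close to $\Psi$. If not, there are normalised sets $\Phi_l\to\Psi$ and a fixed set $K\notin\K(\Psi)$ that belongs to every $\K(\Phi_l)$. By Lemma~\ref{lem:short}, this membership is shown by words of length between $1$ and $N$. A subsequence of these words converges to a nonempty word $w$ over $\Psi$ with $(A_w)_{kk}=1$ for $k\in K$. This is a contradiction.

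The max product is Lipschitz on bounded sets. Hence there is a constant $C$ such that each product $P$ of length at most $N$ over one of the two sets is within $C\mathcal H(\Psi,\Phi)$ of a product $Q$ of the same length over the other. Let $x\ge0$ and put $\eta=C\mathcal H(\Psi,\Phi)\|x\|_\infty$. For such a pair, $|Px-Qx|\le\eta\one$, and so
\[
|\nu(\Pi_KPx)-\nu(\Pi_KQx)|\le\eta\qquad\text{for every }K\subseteq[n].
\]
Every product $Q$ over $\Phi$ satisfies $\nu(\Pi_KQx)\le\nu(x)$. Therefore $R_\Psi\nu(x)\le\nu(x)+\eta$.

By \eqref{eq:fix} for $\Phi$, we have $\nu(x)=\nu(\Pi_KQx)$ for some $K\in\K(\Phi)\subseteq\K(\Psi)$ and some product $Q$ over $\Phi$ of length at most $N$. Therefore $\nu(x)\le R_\Psi\nu(x)+\eta$. This proves \eqref{eq:lip}.

In the case of uniqueness, $R_\Psi\nu=c\,\nu_\Psi$ for some $c>0$. Taking $x=\one$ in \eqref{eq:lip} gives $|c-1|\le C\mathcal H(\Psi,\Phi)$. The last statement follows because $\nu_\Psi\le\|\cdot\|_\infty$.
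\end{proof}

\begin{remark}
The roles of $\Psi$ and $\Phi$ cannot be exchanged. By Theorem~\ref{thm:dich}, the single matrix $\bigl(\begin{smallmatrix}1&1/2\\1/2&1-\varepsilon\end{smallmatrix}\bigr)$ has a unique monotone Barabanov norm for $0<\varepsilon<1$, and an infinite dimensional family of them for $\varepsilon=0$.
\end{remark}

\section{The Complexity of Deciding Uniqueness}\label{sec:comp}

We use Kozen's theorem \cite{Koz} that it is PSPACE-complete to decide whether a given list of deterministic finite automata accept a common word. Reductions from this problem, and the encoding of an alphabet by a counter, are standard in the theory of synchronizing automata. In particular, Martyugin \cite{Mar} proved that D3-directability is PSPACE-complete for two letters. Here we must also control all jointly critical sets and obtain an irreducible pair, so we give the construction in full.

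\begin{theorem}\label{thm:pspace}
For finite sets of nonnegative rational matrices, the existence of a Barabanov norm can be decided in polynomial time. Deciding whether there is a unique monotone Barabanov norm is PSPACE-complete. It remains so for pairs of $0$--$1$ matrices with $S$ irreducible, and for pairs with entries in $\{1/2,1\}$.
\end{theorem}

\begin{proof}
We have $\mu(S)=\max_{i,k\le n}((S^k)_{ii})^{1/k}$, and the case $\mu(S)=0$ is trivial. Otherwise, an edge $(i,j)$ is critical exactly when $s_{ij}(S^{k-1})_{ji}=\mu(S)^k$ for some $1\le k\le n$. The roots involved can be compared exactly by raising them to powers of size at most $n^2$. So the critical graph and condition (iii) of Theorem~\ref{thm:main} can be computed in polynomial time.

For a set $K$, consider the graph on $[n]^K$ in which there is an edge between two tuples if a single letter joins their corresponding entries by critical paths of length one. Edges can be recognised in polynomial time. Joint criticality and synchronizability of $K$ are reachability questions in this graph, so by Savitch's theorem \cite{Sav} they can be decided in polynomial space. Running through all $K$ and using Theorem~\ref{thm:dich}(iii) shows that uniqueness is in PSPACE.

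For hardness, take $r\ge2$ complete deterministic automata over an alphabet $\Sigma$, with disjoint state sets $Q_i$ and initial states $q_i$. We may assume that every state is reachable and that each automaton accepts some word. Let $Q=Q_1\cup\dots\cup Q_r\cup\{z\}$, where $z$ is a new state. The letters of $\Sigma$ act on the sets $Q_i$ as given and have no transition from $z$. Add three letters with only the following transitions:
\begin{itemize}
\item $\alpha$ leads from each accepting state to $z$;
\item $\beta$ leads from $z$ to every state of $Q$;
\item $\rho$ leads from each state of $Q_i$ to $q_i$, and from $z$ to $q_1$.
\end{itemize}
Number all the letters as $\tau_1,\dots,\tau_m$, with $\tau_m=\rho$. Define $0$--$1$ matrices $A,B$ on the node set $Q\times[m]$ by their edges:
\begin{align*}
A&:\ (q,c)\to(q,\min\{c+1,m\}),\\
B&:\ (q,c)\to(q',1)\quad\text{whenever $\tau_c$ leads from $q$ to $q'$}.
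\end{align*}
On $Q\times\{1\}$, the word $A^{c-1}B$ simulates $\tau_c$. The word $A^{m-1}B$ leads from every node to some $(q_i,1)$. From there, simulating an accepted word followed by $\alpha$ leads to $(z,1)$. From $(z,1)$, simulating $\beta$ and then applying $A$ repeatedly reaches every node.

Thus $S=A\oplus B$ is irreducible and $\mu(S)=1$. The critical graph is all of $D(S)$, and every $w$-path of nonzero weight is critical.

Suppose that the automata accept a common word $u$. Then $A^{m-1}B$, followed by the simulation of $u\alpha$, joins every node to $(z,1)$. Every set of nodes is synchronizable, and the monotone Barabanov norm is unique.

Conversely, suppose that the norm is unique. The set $K=\{(q_1,1),\dots,(q_r,1)\}$ is jointly critical, as the word $A^{m-1}B$ shows. So some word synchronizes $K$. The $r$ corresponding paths have equal second coordinates at all times, and hence their first coordinates follow one common sequence of letters $\tau_c$.

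Until $\alpha$ or $\beta$ occurs, the first coordinate of the $i$th path stays in $Q_i$. The paths eventually meet, so one of these two letters does occur. The first occurrence cannot be $\beta$, which has transitions only from $z$. It is therefore $\alpha$, and at that moment all paths are in accepting states. The word over $\Sigma$ read since the last $\rho$, or since the start if there was none, is accepted by every automaton.

This proves hardness for $0$--$1$ pairs. Replacing every zero entry by $1/2$ changes neither the critical graph nor the critical paths, which gives the last statement.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The matrix $S$ determines the max algebraic JSR and whether a Barabanov norm exists. The family of monotone Barabanov norms depends on more, and formula \eqref{eq:R} describes it for every compact set with positive JSR. The eigenvector norms of \cite{GMW} exhaust this family exactly when all jointly critical sets are synchronizable.

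Two questions remain open. For $n\ge4$, the least word length that can replace $N$ in \eqref{eq:R} lies between $\binom{n}{\lfloor n/2\rfloor}-1$ and $n^n$, and we do not know its order of growth. For norms that need not be monotone, we have settled existence in general and uniqueness for generic tuples, but we have no uniqueness criterion covering every compact set.

\end{document}
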